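# Lifted Bloom Features Are Optimal Among All Feature Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cutkosky and Boahen showed that linear functions of $m$ Bloom features approximate any boolean function of fixed fan-in $F$, on binary inputs with $n$ ones, with mean squared error $O(n^F/m)$. We determine the best error that any feature map can achieve, and attain it by hashing the minima of small sets of coordinates. In input dimension $d\ge 16nF$, for every randomized map with $m$ features there is one of these lifted Bloom maps, with at most $11m+F$ features, whose squared error is at most twice as large on every target simultaneously. For fixed $n$ and $F$, both factors can be taken to tend to 1 as $m$ and $d/m$ grow. The competing map need only handle binary inputs with exactly $n$ ones, while ours handles real inputs with at most $n$ non-zero entries. We deduce the exact constant in the optimal $1/m$ rate for every target, and show that at fixed accuracy the exponent of $n$ is the approximate degree of the target. We also show that the original Bloom features have no $1/m$ rate, uniform in $d$, for real-valued MAX functions.**

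***Keywords*-random features, hashing, minimax lower bounds**

## I. Learning with a Fixed Number of Features

A feature map compresses a $d$-dimensional input to $m$ numbers, and a linear function of those numbers is then fitted to a target. The map must be chosen before one knows which coordinates the target depends on. We ask how small the error can be for a given $m$.

Cutkosky and Boahen [1] gave an upper bound using Bloom features, which hash each coordinate to $k$ cells and keep the largest value in each cell. Their main result (Theorem A.4 of [1]) concerns a boolean function of $F$ coordinates and binary inputs with $n$ ones. With $p=1-(1-1/m)^k$ and $m$ large, it bounds the mean squared error by

$$O\big(2^Fp^{-F}(1-p)^{-n}/m\big).\tag{1}$$

Several other methods give upper bounds. Feature hashing [2], [3] applied to products of coordinates achieves order $n^F/m$ for fixed $F$, as do polynomial sketches [4], [5]. Shah and Meinshausen [6] analyze $b$-bit minwise hashing for linear and interaction models. Hänni et al. [7] represent all ANDs of inputs of constant sparsity. These results do not identify the best map.

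There are also general lower bounds. The spectral bounds of [8] concern the average error under an input distribution. The variance bounds of [9]–[12] concern unbiased approximations of a given matrix. The methods of communication complexity [13], [14] allow bias, but treat one target at a time and do not give the constant in our problem.

We prove that one family of maps, which we call *lifted Bloom features*, matches every competitor on all targets at once (Theorem A.4). The competitor may be non-linear, biased and arbitrarily expensive to compute, and its features may be dependent. As a consequence, (1) can be replaced by a formula that is asymptotically exact for every target (Theorem A.8).

Section II describes the map and the main result. Section III works out the consequences for particular targets. Formal statements and all proofs are in the appendix.

## II. Lifted Bloom Features

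Write a target as a multilinear polynomial $f(z)=\sum_S a_S\prod_{i\in S}z_i$, and extend it to real inputs by replacing each product with a minimum. This is the Lovász extension. It turns OR into MAX, so it covers the boolean functions and the linear combinations of MAX functions considered in [1].

A lifted Bloom map has one table for each degree $j$. It hashes each set $U$ of $j$ non-zero coordinates to a signed position in table $j$, with value $\min_{i\in U}x_i$. Colliding values are combined by MAX or by addition. When there is room to store a degree without collisions, we do so.

Let $N_j=\binom nj$ and $W_j=\sum_{|S|=j}a_S^2$. A MAX table with $m_j$ entries contributes about $N_jW_j/m_j$ to the squared error. The main step is a converse: every feature map implicitly divides its dimension among the degrees, in a way that does not depend on the target, and pays these same contributions (Lemma A.6). Optimizing the division for a single target gives the optimal error

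$$(1+o(1))\,\frac{\Gamma(f)^2}{m},\qquad \Gamma(f)=\sum_{j\ge1}\sqrt{N_jW_j}.$$

TABLE I
Comparison of Error Guarantees

| Features | Squared error | Inputs |
|---|---|---|
| Bloom [1] | $O(2^Fp^{-F}(1-p)^{-n}/m)$ | binary, exactly $n$ ones |
| Hashed products [2], [3] | $\le 2(\sum_jN_j)(\sum_jW_j)/m$ | binary, at most $n$ ones |
| Lifted Bloom (this paper) | $\le(1+o(1))\Gamma(f)^2/m$ | real, at most $n$ non-zeros |
| Any map, $d/m\to\infty$ (this paper) | $\ge(1-o(1))\Gamma(f)^2/m$ | binary, exactly $n$ ones |

The lifted map keeps the $O(m)$ running time of [1] whenever the expression in (1) is at most 1 (Proposition A.3).

Several ingredients are borrowed. A table that uses addition is ordinary signed feature hashing [2], [3], and taking the difference of two MAX cells is a device from the proofs in [1]. Random range projections appear in the study of unbiased low-rank approximation [12]. The decomposition of functions on sets of a fixed size is classical [15], and Razborov [13] used it to bound approximate trace norms. Our contributions are the comparison with every map on all targets simultaneously, and the matching upper and lower constants.

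## III. Results for Particular Targets

### A. Boolean Functions and MAX

Among boolean functions of fan-in $F$, parity is the hardest. The optimal constant for the whole class, attained by a single map, is

$$\Big(\sum_{j\ge1}2^{j-1}\sqrt{\tbinom nj\tbinom Fj}\Big)^2\sim\frac{4^{F-1}n^F}{F!}\qquad(n\to\infty).$$

At the value $k=(m/n)\ln2$ recommended in [1], the expression in (1) is asymptotically larger by a factor $8\,F!/(2\ln 2)^F$.

For OR and MAX the optimal constant is $\big(\sum_{j\ge1}\sqrt{\binom nj\binom Fj}\big)^2$. With $n=10$ it is about $787$ for $F=3$ and $1.05\times10^6$ for $F=10$. The bound for OR in Lemma A.5 of [1], at the recommended $k$, has constants of about $2.7\times10^4$ and $4.4\times10^{12}$.

### B. Fixed Accuracy

Bound (1) needs order $n^F$ features to give constant error. The optimal number is $\Theta(n^\ell)$, where $\ell$ is the least degree of a polynomial that approximates the target to the required accuracy. This holds for each fixed target, apart from the finitely many accuracies at which $\ell$ jumps (Theorem A.9). For MAX with $n\ge2F$ and small constant error, the optimal number is $(n/F)^{\Theta(\sqrt F)}$ (Corollary A.10). The OR bound of [1] needs at least $(en/F)^F$.

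Approximate degree plays a similar role for approximate rank [13], [14], and a degree-by-degree picture is known for random neural features on the sphere [16]. Here it follows from the same two lemmas as the main theorem.

### C. Real-Valued Inputs

The weights constructed in [1] depend on the number of ones in the input. A real input has level sets of many sizes, and one weight vector must serve them all. We show that the original map cannot do this at rate $1/m$. For every $k$ and large $d$, its squared error on MAX is at least of order $m^{-2/(F+1)}$ (Proposition A.11). For $F\ge2$, lifting therefore improves the exponent of $m$ as well as the constant.

## IV. Conclusions

For targets of bounded fan-in on sparse inputs, choosing a feature map amounts to choosing one table size per degree. No other design gains more than a constant factor in dimension and error. For fixed $n$ and $F$, none gains anything to first order as $m$ and $d/m$ grow.

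Like Theorem A.4 of [1], these results concern the expected squared error at each input. They do not address error that is uniform over all inputs for a single draw of the map. The comparison with arbitrary maps assumes $d\ge16nF$.

## Appendix

Throughout, $n,F,m\ge1$ and $d\ge n+F$. We put

$$r=\min(n,F),\qquad N_j=\binom nj,\qquad \Lambda=\binom{n+F}{F}=\sum_{j=0}^rN_j\binom Fj.$$

Other sums over $j$ run from $1$ to $r$ unless restricted, and $0/0=0$. Let $D_n$ be the set of vectors in $[0,1]^d$ with at most $n$ non-zero entries. Let $\Omega\subset D_n$ be the set of binary vectors with exactly $n$ ones. For $U\subseteq[d]$ write $x^U=\min_{i\in U}x_i$, with $x^\emptyset=1$.

**Definition A.1. Targets and Error** *A target is a real function $f$ on $Z=\{z\in\{0,1\}^F:\sum_iz_i\le n\}$. It has a unique expansion $f(z)=\sum_{|S|\le r}a_Sz^S$, with*

$$a_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(\mathbf 1_{S'}).\tag{2}$$

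*Put $W_j(f)=\sum_{|S|=j}a_S^2$, $\gamma_j(f)=\sqrt{N_jW_j(f)}$ and $\Gamma(f)=\sum_j\gamma_j(f)$. For an injection $T:[F]\to[d]$ and $x\in D_n$, put $f_T(x)=\sum_Sa_Sx^{T(S)}$.*

*A feature map of dimension $m$ is any random function $\psi:D_n\to\mathbb R^m$. A readout is a function $u(x)=b+w\cdot\psi(x)$, where $b$ and $w$ may depend on $f$, $T$ and the randomness of $\psi$, but not on $x$. Define*

$$\operatorname{err}(\psi,f)^2=\max_T\ \inf_u\ \sup_{x\in D_n}\mathbb E\,(u(x)-f_T(x))^2.$$

*Define $\operatorname{err}_0(\psi,f)\le\operatorname{err}(\psi,f)$ in the same way, with $\Omega$ in place of $D_n$.*

The intercept $b$ can be replaced by one constant feature. Let $x(\theta)$ be the indicator vector of $\{i:x_i>\theta\}$. Then $f_T(x)=\int_0^1f_T(x(\theta))\,d\theta$. In particular, $\mathrm{OR}_T(x)=\max_ix_{T(i)}$.

**Definition A.2. Lifted Bloom Features** *A lifted Bloom map $\phi$ is a concatenation of tables $j=1,\dots,r$, of sizes $m_j\ge0$. The keys of table $j$ are the $j$-subsets $U$ of $[d]$. A non-empty table is of one of three kinds.*

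- *A MAX table uses a 4-wise independent hash function $h_j$, with values uniform on $\{\pm1,\dots,\pm m_j\}$. For $1\le c\le m_j$ it has the entry*
$$\phi(x)_{j,c}=\max_{U:\,h_j(U)=c}x^U-\max_{U:\,h_j(U)=-c}x^U,$$
*where an empty maximum is $0$.*
- *A SUM table is defined in the same way, with sums in place of maxima.*
- *A direct table has $m_j=\binom dj$ and lists all the values $x^U$.*

*Different tables use independent hash functions.*

**Proposition A.3. Computation** *Suppose that $\phi$ has dimension $m'$ and that its last non-empty table is table $\ell$. For $x\in D_n$ in sparse format, $\phi(x)$ can be computed with $O(m'+\sum_{j\le\ell}N_j)$ operations, counting the computation of a key's position as one operation. For every $p\in(0,1)$ we have $\sum_{j\le\ell}N_j\le p^{-F}(1-p)^{-n}$.*

*Proof:* Only subsets of the support of $x$ have non-zero value. Enumerate those of size at most $\ell$ depth first, keeping a running minimum, and update one signed position for each. For the last claim, $p^F\sum_{j\le\ell}N_j\le(1+p)^n\le(1-p)^{-n}$. ■

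**Theorem A.4. Matching Every Feature Map** *Let $\psi$ be any feature map of dimension $m$.*

*(a) If $d\ge16nF$, there is a lifted Bloom map $\phi$ of dimension at most $11m+r$ such that*

$$\operatorname{err}(\phi,f)^2\le2\operatorname{err}_0(\psi,f)^2\quad\text{for every target }f.$$

*(b) Let $0<\delta\le1$ and $M=\lceil4^r\Lambda/\delta^2\rceil$. If $d\ge16(m+nF)/\delta$, there is a lifted Bloom map $\phi$ of dimension at most $m+rM$ such that*

$$\operatorname{err}(\phi,f)\le(1+4\delta)\operatorname{err}_0(\psi,f)\quad\text{for every target }f.$$

*The map in (b) uses only MAX tables, and its running time is linear in its dimension.*

*Proof:* We obtain table sizes from $\psi$ by Lemma A.6, and then bound the error of those tables by Lemma A.5. Let $\kappa\le4/3$ and $s_1,\dots,s_r$ be as in Lemma A.6. They do not depend on the target. Given $f$ and $\epsilon>\operatorname{err}_0(\psi,f)$, let $g$ be the target supplied by that lemma, so that $\|f-g\|_\infty\le\epsilon$. It suffices to prove the bounds with $\epsilon$ in place of $\operatorname{err}_0(\psi,f)$. We use the quantity $V$ defined in Lemma A.5.

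(a) Let $J$ be the largest element of $\{0,\dots,r\}$ with $\binom dJ\le2\kappa m$. Use direct tables for $j\le J$, and SUM tables of size $\lceil6s_j\rceil$ for $j>J$. Since $\binom d{j-1}\le\frac1{16}\binom dj$ for $j\le r$, the dimension is at most

$$\tfrac{16}{15}\cdot2\kappa m+6\kappa m+r\le11m+r.$$

If $J=r$, the error is zero. Otherwise $\binom d{J+1}>2\kappa m$, and (3) gives $V(g)\le2\kappa\epsilon^2/6\le\epsilon^2/2$. Lemma A.5(i) now gives $\operatorname{err}(\phi,f)^2\le2\epsilon^2$.

(b) Use MAX tables of size $m_j=\lfloor s_j/\kappa\rfloor+M$. The dimension is at most $m+rM$, and $m_j\ge\max(s_j/\kappa,M)$. The time bound follows from Proposition A.3, since $\sum_jN_j\le M$. We have

$$\kappa^{-2}(1-\kappa m/d)\ge1-8(nF+m)/d\ge1-\delta/2.$$

So (3) with $J=0$ gives $V(g)\le\epsilon^2/(1-\delta/2)\le(1+\delta)\epsilon^2$.

By (2), $W_j(f-g)\le4^j\binom Fj\epsilon^2$, and hence $V(f-g)\le4^r\Lambda\epsilon^2/M\le\delta^2\epsilon^2$. Since $\sqrt V$ is a seminorm, $\sqrt{V(f)}\le(1+\frac32\delta)\epsilon$. Lemma A.5(ii), applied to $f$, gives

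$$\operatorname{err}(\phi,f)\le(1+\tfrac34\delta)(1+\tfrac32\delta)\epsilon\le(1+4\delta)\epsilon.\qquad■$$

**Lemma A.5. Collision Error** *Let $\phi$ be a lifted Bloom map, and let $g$ be a target with $W_j(g)=0$ for every empty table $j$. Put $V(g)=\sum N_jW_j(g)/m_j$, where the sum is over the MAX and SUM tables.*

*(i) If $\phi$ has no MAX tables, then $\operatorname{err}(\phi,f)^2\le\|f-g\|_\infty^2+2V(g)$ for every target $f$.*

*(ii) If every non-empty table is a MAX table of size at least $M$, then*

$$\operatorname{err}(\phi,g)\le\Big(1+\tfrac32\sqrt{\Lambda/M}\Big)\sqrt{V(g)}.$$

*Proof:* Fix $T$ and write $g_T(x)=\sum_U\alpha_Ux^U$. In a MAX or SUM table, estimate $x^U$ by

$$\hat x^U=\operatorname{sign}(h_j(U))\,\phi(x)_{j,|h_j(U)|}.$$

In a direct table, let $\hat x^U=x^U$. Use the readout $u(x)=\alpha_\emptyset+\sum_{U\ne\emptyset}\alpha_U\hat x^U$.

Thresholding commutes with maxima and minima, so $\phi(x)=\int_0^1\phi(x(\theta))\,d\theta$ for all three kinds of table. The error at $x$ is therefore the average of the errors at the vectors $x(\theta)$. By Jensen's inequality we may assume that $x$ is binary.

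Fix a hashed table $j$. Let $X$ be the set of its keys with $x^U=1$, so that $|X|\le N_j$, and put $e_U=\hat x^U-x^U$. For distinct keys define

$$A_{UU'}=\mathbf 1[h_j(U)=h_j(U')],\qquad B_{UU'}=\mathbf 1[h_j(U)=-h_j(U')].$$

Each has mean $1/(2m_j)$. The vectors $(A_{UU'},B_{UU'})$ belonging to two different unordered pairs are independent. For disjoint pairs this is 4-wise independence. For pairs sharing a key it follows by conditioning on the hash of that key.

(i) The error of a SUM table is

$$\sum_U\alpha_Ue_U=\sum_{\{U,U'\}}(\alpha_Ux^{U'}+\alpha_{U'}x^U)(A_{UU'}-B_{UU'}).$$

It has mean zero and variance at most $2N_jW_j(g)/m_j$. Add these variances over the independent tables, and then add the squared bias $(g_T(x)-f_T(x))^2$.

(ii) In a MAX table, let $A_U$ and $B_U$ be the sums of $A_{UU'}$ and $B_{UU'}$ over $U'\in X\setminus\{U\}$. Then

$$e_U=\begin{cases}\min(1,A_U)-\min(1,B_U),&U\notin X,\\-\min(1,B_U),&U\in X.\end{cases}$$

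Let $\tilde e_U$ be $A_U-B_U$ in the first case and $-B_U$ in the second. With $C_U=A_U+B_U$, we have $|e_U-\tilde e_U|\le\max(C_U-1,0)$. Thus

$$\mathbb E(e_U-\tilde e_U)^2\le\mathbb E\,C_U(C_U-1)\le(N_j/m_j)^2.$$

Also $|\mathbb E\tilde e_U|\le N_j/(2m_j)$. Next,

$$\sum_U\alpha_U\tilde e_U=\sum_{U\notin X,\ U'\in X}\alpha_U(A_{UU'}-B_{UU'})-\sum_{\{U,U'\}\subseteq X}(\alpha_U+\alpha_{U'})B_{UU'}.$$

The variance of this sum is at most

$$\frac{N_j}{m_j}\sum_{U\notin X}\alpha_U^2+\sum_{\{U,U'\}\subseteq X}\frac{(\alpha_U+\alpha_{U'})^2}{2m_j}\le\frac{N_jW_j(g)}{m_j}.$$

MAX saves the factor 2 at this step, because two keys of $X$ with the same signed position do not disturb each other.

The centered sums from different tables are independent, and $\sum_{|U|=j}|\alpha_U|\le\big(\binom FjW_j(g)\big)^{1/2}$. By the triangle inequality in $L^2$, the root mean squared error is at most

$$\sqrt{V(g)}+\frac32\sum_{j:\,m_j>0}\sqrt{\tbinom FjW_j(g)}\ \frac{N_j}{m_j}.$$

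By Cauchy–Schwarz, the last sum is at most $\sqrt{V(g)\Lambda/M}$. ■

The next two lemmas use the following standard facts about the Johnson scheme [15]. We write $|\cdot|$ for the Euclidean norm.

- For $i\le d/2$, the real functions on the $i$-subsets of $[d]$ form an orthogonal sum $H^i_0\oplus\dots\oplus H^i_i$ of pairwise non-isomorphic irreducible representations of the symmetric group. The space $H_0^i$ consists of the constants, and $\dim H^i_j=\mu_j:=\binom dj-\binom d{j-1}$.
- For $j\le i\le\nu\le d/2$, consider the inclusion map $(I_{i,\nu}a)(Y)=\sum_{U\subseteq Y,\,|U|=i}a(U)$, where $|Y|=\nu$. It sends $H^i_j$ onto $H^\nu_j$, and for $a\in H^i_j$,
$$|I_{i,\nu}a|^2=\binom{\nu-j}{i-j}\binom{d-i-j}{\nu-i}|a|^2.$$

We identify $\Omega$ with the $n$-subsets of $[d]$. On $\Omega$, the notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refers to the uniform probability measure, and $P_j$ is the orthogonal projection onto $H^n_j$.

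**Lemma A.6. Dividing the Dimension among Degrees** *Let $\eta=nF/d\le1/16$ and $\kappa=1/(1-4\eta)$. For every feature map $\psi$ of dimension $m$ there are $s_1,\dots,s_r\ge0$, with $\sum_js_j\le\kappa m$, that have the following property.*

*For every target $f$ and every $\epsilon>\operatorname{err}_0(\psi,f)$ there is a target $g$ with $\|f-g\|_\infty\le\epsilon$, such that $W_j(g)=0$ whenever $s_j=0$, and*

$$\sum_{j>J}\frac{N_jW_j(g)}{s_j}\le\frac{\kappa\epsilon^2}{1-\kappa m/\binom d{J+1}}\tag{3}$$

*for every $0\le J<r$ with $\binom d{J+1}>\kappa m$. For such $J$ it follows that*

$$\Big(\sum_{j>J}\gamma_j(g)\Big)^2\le\frac{\kappa^2m\epsilon^2}{1-\kappa m/\binom d{J+1}}.\tag{4}$$

*Proof:* We symmetrize the map and its readouts, bound the variance in each space $H^n_j$, and then return to the coefficients of the target.

*Step 1: the map.* Let $\pi$ be a uniformly random permutation of $[d]$, independent of $\psi$, acting by $(\pi x)_{\pi(i)}=x_i$. For a function $v$ on $\Omega$ put $v^\circ=v-P_0v$. Let $\Pi$ be the orthogonal projection onto the span of the $m$ functions $(x\mapsto\psi(\pi x)_c)^\circ$.

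The symmetric operator $\mathbb E\Pi$ commutes with all permutations. By Schur's lemma it acts on $H^n_j$ as a scalar, which we write as $t_j/\mu_j$. Since $\Pi$ is a projection of rank at most $m$,

$$0\le t_j\le\mu_j,\qquad\sum_jt_j\le m.$$

The numbers $t_j$ depend only on $\psi$.

*Step 2: the readout.* For each $T$ choose a readout $u_T$ whose mean squared error is at most $\epsilon^2$ at every point of $\Omega$. Let $T_0(i)=i$ and put $u(x)=u_{\pi\circ T_0}(\pi x)$. Then $\Pi u^\circ=u^\circ$. Since $f_{\pi\circ T_0}(\pi x)=f_{T_0}(x)$, we also have $\mathbb E(u(x)-f_{T_0}(x))^2\le\epsilon^2$ on $\Omega$.

The function $G=\mathbb Eu$ is invariant under the permutations that fix $1,\dots,F$. Every $z\in Z$ occurs as the first $F$ coordinates of a point of $\Omega$. Hence $G=g_{T_0}$ on $\Omega$ for a unique target $g$. Splitting the error into bias and variance gives

$$\|f-g\|_\infty\le\epsilon,\qquad\mathbb E\|u^\circ\|^2-\|G^\circ\|^2=\mathbb E\|u^\circ-G^\circ\|^2\le\epsilon^2.$$

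*Step 3: the variance.* Put $\beta_j=\sqrt{\mu_j}\,\|P_jG\|$. For any fixed function $v$, Cauchy–Schwarz gives

$$\langle G^\circ,v\rangle^2=\big(\mathbb E\langle u^\circ,\Pi v\rangle\big)^2\le\mathbb E\|u^\circ\|^2\ \langle v,(\mathbb E\Pi)v\rangle.$$

Taking $v=P_jG$ shows that $\beta_j=0$ if $t_j=0$. Now take $v=\sum_{j:\,t_j>0}(\mu_j/t_j)P_jG$. Both $\langle G^\circ,v\rangle$ and $\langle v,(\mathbb E\Pi)v\rangle$ equal $\sum_j\beta_j^2/t_j$, so $\mathbb E\|u^\circ\|^2\ge\sum_j\beta_j^2/t_j$.

Since $G$ has degree at most $r$, we have $\|G^\circ\|^2=\sum_j\beta_j^2/\mu_j$. Therefore

$$\sum_j\Big(1-\frac{t_j}{\mu_j}\Big)\frac{\beta_j^2}{t_j}\le\epsilon^2,$$

and every term is non-negative. For $1\le j\le r$,

$$\mu_j\Big/\binom dj=1-\frac j{d-j+1}\ge1-\frac{j^2}d\ge1-\eta.\tag{5}$$

Thus $\mu_j\ge\binom d{J+1}/\kappa$ for $j>J$, and

$$\Big(1-\kappa m\Big/\tbinom d{J+1}\Big)\sum_{j>J}\frac{\beta_j^2}{t_j}\le\epsilon^2.\tag{6}$$

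*Step 4: the coefficients.* Write $\gamma_j=\gamma_j(g)$. Lemma A.7 gives $\gamma\le\beta+Q\gamma$ coordinatewise, for a matrix $Q$ that does not depend on $g$. The matrix $L=\sum_{i\ge0}Q^i$ is non-negative and upper triangular, and its column sums are at most $\kappa$. Iterating the inequality gives $\gamma\le L\beta$.

Define $s=Lt$. Then $s$ depends only on $\psi$, and $\sum_js_j\le\kappa m$. By Cauchy–Schwarz,

$$\gamma_j^2\le s_j\sum_{i\ge j}L_{ji}\frac{\beta_i^2}{t_i}.$$

In particular, $\gamma_j=0$ if $s_j=0$. Summing over $j>J$ gives

$$\sum_{j>J}\frac{\gamma_j^2}{s_j}\le\kappa\sum_{i>J}\frac{\beta_i^2}{t_i}.$$

Together with (6), this proves (3). One more application of Cauchy–Schwarz gives (4). ■

**Lemma A.7. Change of Basis** *Let $\eta=nF/d\le1/16$ and $\rho=\sqrt{nF}/d$. Let $Q$ be the upper triangular $r\times r$ matrix with $Q_{jj}=2\eta$ and $Q_{ji}=\binom ij\rho^{i-j}$ for $i>j$. Its column sums are at most $4\eta$. For every target $g$, the function $G(x)=g(x_1,\dots,x_F)$ on $\Omega$ satisfies*

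$$\gamma_j(g)\le\sqrt{\mu_j}\,\|P_jG\|+\sum_{i\ge j}Q_{ji}\gamma_i(g)\qquad(1\le j\le r).$$

*Proof:* We use $e^\eta-1\le1.1\eta$, and $\binom ac/\binom bc\le(a/b)^c$ for $c\le a\le b$. Since $r\rho\le\eta$, each column sum is at most $2\eta+(1+\rho)^r-1\le4\eta$.

Write $W_i=W_i(g)$ and $\gamma_i=\gamma_i(g)$. Regard the degree-$i$ coefficients of $g$ as a function $a^i$ on the $i$-subsets of $[d]$, supported on subsets of $[F]$. Let $a^i_j$ be its component in $H^i_j$. Then

$$|a^i|^2=W_i,\qquad P_jG=\sum_{i=j}^rI_{i,n}a^i_j.$$

We first bound the lower components of $a^i$. Let $0\le j\le i$. The adjoint $I_{j,i}^*$ keeps different components orthogonal, and multiplies squared norms on $H^i_j$ by $\binom{d-2j}{i-j}$. Each $j$-subset of $[F]$ lies in $\binom{F-j}{i-j}$ of the $i$-subsets of $[F]$, and each $i$-set has $\binom ij$ subsets of size $j$. By Cauchy–Schwarz,

$$\binom{d-2j}{i-j}|a^i_j|^2\le|I^*_{j,i}a^i|^2\le\binom ij\binom{F-j}{i-j}W_i.$$

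Since $d\ge2F$, we have $(F-j)/(d-2j)\le F/d$. Hence

$$|a^i_j|^2\le\binom ij(F/d)^{i-j}W_i.\tag{7}$$

Next consider a term of $P_jG$ with $i>j$. Using $\binom{d-i-j}{n-i}/\binom dn\le\binom{d-i}{n-i}/\binom dn=N_i/\binom di$, we obtain

$$\begin{aligned}\mu_j\|I_{i,n}a^i_j\|^2&\le\binom dj\binom{n-j}{i-j}\frac{N_i}{\binom di}\,|a^i_j|^2\\&=N_i\binom ij\frac{\binom{n-j}{i-j}}{\binom{d-j}{i-j}}\,|a^i_j|^2\\&\le N_i\binom ij(n/d)^{i-j}|a^i_j|^2\ \le\ Q_{ji}^2\gamma_i^2,\end{aligned}$$

where the last step is (7).

For the term with $i=j$ we have the identity

$$\mu_j\|I_{j,n}a^j_j\|^2=N_j\cdot\frac{\mu_j}{\binom dj}\cdot\frac{\binom{d-2j}{n-j}}{\binom{d-j}{n-j}}\cdot|a^j_j|^2.$$

The first fraction is at least $1-\eta$ by (5). The second is the probability that a random $(n-j)$-subset of $d-j$ points avoids $j$ given points, so it is at least $1-jn/d\ge1-\eta$. By (7),

$$|a^j_j|^2=W_j-\sum_{l=0}^{j-1}|a^j_l|^2\ge\big(2-(1+F/d)^j\big)W_j\ge(1-1.1\eta)W_j.$$

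Thus $\mu_j\|I_{j,n}a^j_j\|^2\ge(1-3.1\eta)\gamma_j^2\ge(1-2\eta)^2\gamma_j^2$. The triangle inequality now gives

$$\sqrt{\mu_j}\,\|P_jG\|\ge(1-2\eta)\gamma_j-\sum_{i>j}Q_{ji}\gamma_i.\qquad■$$

**Theorem A.8. The Exact Constant** *Fix $n$ and $F$. Let $R_m(f)=\sup_d\inf_\psi\operatorname{err}(\psi,f)^2$, where $\psi$ ranges over all feature maps of dimension $m$. For every target $f$,*

$$\lim_{m\to\infty}mR_m(f)=\Gamma(f)^2.$$

*The upper bound is attained by MAX tables in $O(m)$ time, uniformly in $d$. The lower bound holds for $\operatorname{err}_0$ along every sequence with $d/m\to\infty$. Moreover, a single lifted map of dimension $m$ has squared error at most*

$$\frac{1+o(1)}m\Big(\sum_j2^{j-1}\sqrt{\tbinom nj\tbinom Fj}\Big)^2$$

*on all targets with values in $[0,1]$, and parity shows that this constant is optimal.*

*Proof:* If $\Gamma(f)=0$, then $f$ is constant and the error is zero. Otherwise use MAX tables of size $m_j=\lfloor m\gamma_j(f)/\Gamma(f)\rfloor$. Then $V(f)=(1+o(1))\Gamma(f)^2/m$, and $m_j\to\infty$ whenever $W_j(f)>0$. Lemma A.5(ii) and Proposition A.3 give the upper bound.

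For the lower bound, let $\epsilon>\operatorname{err}_0(\psi,f)$ and take $g$ from Lemma A.6. By (2), $\Gamma(f-g)\le c\epsilon$, where $c=\sum_j2^j\big(N_j\binom Fj\big)^{1/2}$. Since $\Gamma$ is a seminorm, (4) with $J=0$ gives

$$\Gamma(f)\le\Big(c+\frac{\kappa\sqrt m}{\sqrt{1-\kappa m/d}}\Big)\epsilon.$$

The factor in parentheses is $(1+o(1))\sqrt m$ as $m$ and $d/m$ tend to infinity.

Finally, if $f$ takes values in $[0,1]$, then (2) gives $|a_S|\le2^{|S|-1}$ for $S\ne\emptyset$. Parity has $a_S=(-2)^{|S|-1}$, so it maximizes all the $W_j$ at once. The table sizes chosen for parity therefore serve every such $f$. ■

**Theorem A.9. Approximate Degree** *Let $F\le n$, and let $E_\ell(f)$ be the minimum of $\|f-g\|_\infty$ over targets $g$ of degree at most $\ell$.*

*(i) Let $1\le\ell\le F$ and $0<\delta\le1$. There is a lifted Bloom map of dimension at most $3\ell\,144^\ell\delta^{-2}\sum_{j\le\ell}N_j$, not depending on $F$, such that every target with values in $[0,1]$ satisfies*

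$$\operatorname{err}(\phi,f)^2\le E_\ell(f)^2+\delta^2.$$

*(ii) Let $0\le\ell<F$, $d\ge16nF$ and $\binom d{\ell+1}\ge16m$. Every feature map $\psi$ of dimension $m$ and every target $f$ satisfy*

$$\operatorname{err}_0(\psi,f)\ge\frac{E_\ell(f)}{1+2\sqrt{m(F/n)^{\ell+1}}}.$$

*In particular, fix $f:\{0,1\}^F\to[0,1]$ and $\epsilon$ with $E_\ell(f)<\epsilon<E_{\ell-1}(f)$. As $n\to\infty$ with $d\ge16nF$, the least dimension that achieves error $\epsilon$ is $\Theta(n^\ell)$.*

*Proof:* (i) Let $g$ attain $E_\ell(f)$, and let $g_j$ be the homogeneous part of degree $j$ of its multilinear polynomial. Since $E_\ell(f)\le\frac12$, that polynomial satisfies $|g-\frac12|\le1$ on $\{0,1\}^F$, and hence on $[0,1]^F$.

By Bernstein's classical growth inequality, a polynomial of degree at most $\ell$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^\ell$ on the complex unit circle. Its coefficients are therefore at most $6^\ell$ in absolute value. Applying this to $\lambda\mapsto g(\lambda z)-\frac12$ gives

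$$|g_j(z)|\le6^\ell\qquad(z\in\{0,1\}^F,\ j\ge1).\tag{8}$$

The degree-$j$ Fourier coefficients of $g_j$ are $\pm2^{-j}a_S$. Parseval's identity thus gives $W_j(g)\le4^j36^\ell\le144^\ell$. Use SUM tables of size $\lceil2\ell\,144^\ell N_j/\delta^2\rceil$ for $j\le\ell$, and apply Lemma A.5(i).

(ii) Let $\epsilon>\operatorname{err}_0(\psi,f)$ and take $g$ from Lemma A.6. By (4), $\sum_{j>\ell}\gamma_j(g)\le2\epsilon\sqrt m$. Deleting the terms of degree above $\ell$ changes $g$ by at most

$$\sum_{j>\ell}\sqrt{\tbinom FjW_j(g)}\le(F/n)^{(\ell+1)/2}\sum_{j>\ell}\gamma_j(g).$$

Hence $E_\ell(f)\le\epsilon+2\epsilon\sqrt{m(F/n)^{\ell+1}}$.

For the last assertion, (i) gives the upper bound. For the lower bound we may assume $m\le n^\ell$. Then $\binom d\ell\ge(d/\ell)^\ell\ge16m$, and (ii) applies with $\ell-1$ in place of $\ell$. ■

**Corollary A.10. MAX of Large Fan-In** *Let $n\ge2F$ and $0<\epsilon\le1/10$. Let $m^*$ be the least $m$ with $R_m(\mathrm{OR})\le\epsilon^2$. Then, with absolute implied constants,*

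$$\log m^*=\Theta\Big(\min\big\{F,\sqrt{F\log(1/\epsilon)}\big\}\log\frac nF+\log\frac1\epsilon\Big).$$

*Proof:* Let $\ell(\delta)$ be the least $\ell$ with $E_\ell(\mathrm{OR})\le\delta$. For $0<\delta\le1/3$ it is known that $\ell(\delta)=\Theta(\min\{F,\sqrt{F\log(1/\delta)}\})$ [17].

For the upper bound, put $\ell=\ell(\epsilon/2)$. By averaging over permutations we may take the approximating polynomial $g$ to be symmetric, say $a_S=c_{|S|}$. Evaluating (8) at $z=(1,\dots,1)$ gives $|c_j|\binom Fj\le6^\ell$. So for $j\le\ell$,

$$N_jW_j(g)\le36^\ell N_j\Big/\binom Fj\le(98n/F)^\ell.$$

By Lemma A.5(i), $\ell$ SUM tables of size $\lceil3\ell(98n/F)^\ell/\epsilon^2\rceil$ suffice.

For the lower bound, apply Theorem A.9(ii) with $d$ large. At degree $\ell(3\epsilon)-1$ it gives $m^*\ge(n/F)^{\ell(3\epsilon)}$. At degree $0$, where $E_0(\mathrm{OR})=\frac12$, it gives $m^*\ge1/(25\epsilon^2)$. ■

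**Proposition A.11. The Original Map on Real Inputs** *Let $n\ge2F$. Let $\phi_h(x)_c=\max\{x_i:h_l(i)=c\text{ for some }l\}$ be the map of [1], with independent, fully random hash functions $h_1,\dots,h_k$ into $[m]$. There is an absolute constant $c_0>0$ such that, for every $m$ and $k$ and all sufficiently large $d$,*

$$\operatorname{err}(\phi_h,\mathrm{OR})^2\ge c_0\,4^{-F}\min\big\{1,(n^F/m)^{2/(F+1)}\big\}.$$

*The same holds if the inputs are restricted to have exactly $n$ non-zero entries.*

*Proof:* Suppose that $u=b+w\cdot\phi_h$ has mean squared error at most $\epsilon^2$ for $\max(x_1,\dots,x_F)$ at every input with exactly $n$ non-zero entries. These inputs are dense in $D_n$ and $\phi_h$ is continuous, so by Fatou's lemma the bound holds on all of $D_n$. Put $\tau=4^F\epsilon^2$. We may assume $\tau\le1/16$.

Let $p=1-(1-1/m)^k$. Let $K$ be the set of cells hit by all of the coordinates $1,\dots,F$, so that $\mathbb E|K|=mp^F$. Let $w_K$ agree with $w$ on $K$ and vanish elsewhere. For a binary vector $y$ with at most $n'=n-F$ ones, all outside $[F]$, inclusion–exclusion gives

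$$\Delta(y):=-\sum_{z\in\{0,1\}^F}(-1)^{\sum_iz_i}\,u(z+y)=\sum_{c\in K}w_c\,(1-\phi_h(y)_c).$$

The same signed sum of the target values equals $1$. Hence $\mathbb E(\Delta(y)-1)^2\le\tau$.

Choose $B=\lfloor(d-F)/n'\rfloor$ such vectors $y_i$, with disjoint supports of size $n'$. The vectors $v_i=\phi_h(y_i)$ are independent and identically distributed. Put

$$\Sigma=\mathbb E\,v_1v_1^\top,\qquad\hat\Sigma=\frac1B\sum_iv_iv_i^\top.$$

Since $w_K\cdot v_i=\Delta(0)-\Delta(y_i)$, we have $\mathbb E\,w_K^\top\hat\Sigma w_K\le4\tau$.

The matrix $\Sigma$ has diagonal entries $q=1-(1-p)^{n'}$, and a common off-diagonal entry in $[0,q]$. Also $\Sigma\succeq(\mathbb Ev_1)(\mathbb Ev_1)^\top$. So, whenever $K\ne\emptyset$,

$$w_K^\top\Sigma w_K\ge\max\{q^2,\ q/|K|\}\,\Delta(0)^2.$$

Each of the following events has probability at least $3/4$:

- $\Delta(0)\ge\frac12$, by Markov's inequality applied to $(\Delta(0)-1)^2$;
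- $|K|\le4mp^F$, by Markov's inequality;
- $\hat\Sigma\succeq\Sigma/2$, for large $d$. The $v_i$ take finitely many values, and with probability tending to $1$ each value occurs with at least half its expected frequency.

All three hold with probability at least $1/4$. Therefore

$$4\tau\ge\frac1{32}\max\Big\{q^2,\ \frac q{4mp^F}\Big\}.$$

Put $\lambda=n'p$, so that $q\ge\frac12\min(1,\lambda)$. If $\lambda\ge1$, then $\tau$ is at least an absolute constant. Otherwise $\tau$ is at least an absolute constant times

$$\max\big\{\lambda^2,\ \lambda^{1-F}(n')^F/m\big\}\ge\big((n')^F/m\big)^{2/(F+1)}\ge\tfrac14\,(n^F/m)^{2/(F+1)}.\qquad■$$
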